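# The Cost of the Distribute Phase in Structured Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured inference eliminates the inner attributes of a repeated pattern once for all its instances. This speeds up the computation of one marginal. In this paper, we ask whether the gain survives when all the marginals are wanted. For programs made of sums and products, we prove that it can vanish. On a chain without evidence, however repetitive, such a program cannot save one operation unless it exploits the normalization of the tables. On every directed tree with soft evidence and a common domain size of at least 9, lifted belief propagation is optimal among these programs up to a logarithmic factor. Subtraction changes the picture. For any network, if the collect phase costs $C$ and $N$ probabilities are wanted, we compute them with $O(C\sqrt N)$ operations and one product of an $O(\sqrt N)\times C$ matrix by a $C\times O(\sqrt N)$ matrix. When $N\ge C^{12}$, a variant uses $(\log C)^{O(1)}$ operations per probability. Finally, under the directed cycle hypothesis, the term $C\sqrt N$ cannot be improved by a polynomial factor when $N=C^\gamma$ with $0<\gamma\le2$.

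*Keywords:* Probabilistic Relational Models; Bayesian networks; structured inference; lifted inference; arithmetic complexity.

## 1. Introduction

Large Bayesian networks (BN) [1] are often assembled from a few components used many times. Object-oriented BNs and Probabilistic Relational Models (PRM) describe these components as classes [2, 3]. Structured Variable Elimination (SVE) then eliminates the inner attributes of each class once and reuses the result in its instances [3, 4]. Torti, Gonzales and Wuillemin [5] extended this scheme to *dynamic classes*, i.e., repeated combinations of instances found by pattern mining. They also proved that choosing the best patterns is NP-hard, even when the BN is a chain.

These algorithms answer one query. In diagnosis or monitoring, one usually wants the posterior of every attribute. Junction tree algorithms obtain them by following the *collect* phase with a *distribute* phase, and on a ground BN both phases have the same cost up to a constant factor [6]. It is thus natural to expect that patterns help both. This expectation is stated, without proof, in Section 6 of [5], where Variable Elimination is regarded as the least favorable setting for the method. To our knowledge, it has not been examined since.

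The usual argument for a cheap second phase is that marginals are derivatives of the probability of the evidence [7], and that a gradient costs little more than a function [8]. But when instances share their computations, they also share the inputs of these computations. Differentiation then returns sums over instances. Such sums are what parameter learning needs, and repetitions have indeed been used to speed up the training of hidden Markov models [9]. They do not give the individual posteriors. Lifted belief propagation [10, 11] and bisimulation-based elimination [12] do give them, but they merge only computations whose inputs are identical. Two instances of a pattern generally receive different messages from the rest of the system.

In this paper, we determine how much repetition can help the distribute phase. We first count sums and products, as in [5]. Our lower bounds for chains and trees hold for each system separately, whatever its classes, and they show that patterns add almost nothing to lifting. We then show that patterns do help, on networks of any shape, once subtraction is allowed, and we give a conditional limit to this improvement.

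Our lower bounds follow the tradition of Schnorr [13] and of Jerrum and Snir [14]. The bound of [14] for products of matrices assumes that the matrices are distinct, which excludes the repetitions studied here. Our algorithm uses the baby-step giant-step idea of Paterson and Stockmeyer [15] and of Brent and Kung [16]. Fast matrix products have served similar ends in multipoint evaluation [17] and for the successive images of a vector under one matrix [18], which is the case of a homogeneous chain. We handle an arbitrary hierarchy of classes.

Section 2 formalizes structured inference. Section 3 gives the lower bounds for sums and products. Section 4 presents the algorithm and its limit, and Section 5 concludes. The proofs are gathered in Section 6.

## 2. Description of Structured Inference

All domains are finite and have at least two values. Each attribute has a conditional probability table (CPT). Evidence $\mathbf e$ consists of likelihood vectors attached to some attributes, called *observed*. Several attributes may share a CPT or a likelihood vector. A *query* is an event $X=v$. We denote by $N$ the number of queries, i.e., the sum of the domain sizes in the ground BN. The goal is to compute $P(q,\mathbf e)$ for every query $q$. The final normalization is not counted.

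### 2.1. Plans

The following object is a junction tree in which repeated subtrees are stored once.

**Definition 1 (Step, plan).** *A* plan *is a list of steps. A* step *$A$ consists of:*

- *a set of variables $K(A)$ and a boundary $B(A)\subseteq K(A)$, the other variables being* inner;
- *a list of CPTs and likelihoods over variables of $K(A)$, whose product is denoted $\phi_A$;*
- *a list of calls. A call $\kappa$ names an earlier step $A_\kappa$ and binds each variable of $B(A_\kappa)$ to a variable of $K(A)$ with the same domain.*

*The last step has an empty boundary, and every other step is called at least once. The cost of the plan is*
$$C=\sum_A |\mathrm{dom}\,K(A)|\times(1+\text{number of tables and calls of }A).$$

To unfold a plan, create one instance of the last step, and let each call of each instance create an instance of the called step, with fresh inner variables. We require the resulting variables and tables to be those of the ground BN and its evidence.

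A run of SVE, with or without dynamic classes, is a plan. Each elimination is a step, and the steps performed at class level are shared by the instances. Plans also allow patterns to be nested.

### 2.2. The two phases

For an assignment $x$ of $K(A)$, let $x_B$ be its restriction to $B(A)$, and let $x_\kappa$ be the assignment it induces on $B(A_\kappa)$. The collect phase computes one table per step:
$$T_A(z)=\sum_{x:\,x_B=z}\psi_A(x),\qquad \psi_A(x)=\phi_A(x)\prod_\kappa T_{A_\kappa}(x_\kappa).\tag{1}$$
Let $\psi_\kappa$ be the product defining $\psi_A$ with the factor of call $\kappa$ left out.

The distribute phase computes one message per *instance*. The root receives $\mu=1$, and an instance $I$ sends to the instance $J$ created by its call $\kappa$ the message
$$\mu_J(z)=\sum_{x:\,x_\kappa=z}\mu_I(x_B)\,\psi_\kappa(x).\tag{2}$$
The queries on the inner variables of $I$ are answered by marginalizing $\mu_I\psi_A$. A path from the root meets each step at most once. Hence one query costs $O(C)$ operations, and all of them cost $O(CN)$.

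## 3. The Distribute Phase: Problem and Complexity

We want bounds that hold for every choice of patterns and every caching strategy. We therefore use the following model.

**Definition 2 (Sum-product program).** *Fix the graph of a BN, its observed attributes, and which attributes share a table. A* sum-product program *is a fixed sequence of binary additions and multiplications, starting from the table entries and from nonnegative constants. It* solves *the network if it computes every $P(q,\mathbf e)$, for all values of the CPTs and likelihoods.*

Intermediate results may be reused freely, and the time spent finding the program is not counted. The model contains SVE, the algorithm of [5], Shafer–Shenoy propagation and their combinations. It contains neither subtraction nor division.

### 3.1. Chains

Consider a chain $X_0\to\dots\to X_n$ with domains of size $H$, prior $u$ and transition matrices $M_1,\dots,M_n$. Ground propagation computes the vectors $u^\top M_1\cdots M_j$ with $nH^2$ multiplications and $nH(H-1)$ additions. If all the matrices are equal, repeated squaring gives any one of these vectors in $O(H^3\log n)$ operations. Nothing of this gain remains when all are wanted.

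**Proposition 1.** *Let $H\ge2$, and let the matrices of the chain be shared in any way.*

1. *A sum-product program that computes $u^\top M_1\cdots M_j$, $j=1,\dots,n$, for all nonnegative tables performs at least $nH^2$ multiplications and $nH(H-1)$ additions.*
2. *A sum-product program that solves the chain, with any set of observed attributes, performs at least $n(H-1)^2$ multiplications and $n(H-1)(H-2)$ additions.*

The second statement covers programs that exploit the fact that probabilities sum to 1. The first contrasts with the NP-hardness result of [5], whose instances are chains: when all the marginals are wanted, the empty set of patterns is optimal.

### 3.2. Trees

In a directed tree, i.e., a connected BN in which each attribute has at most one parent, some sharing remains possible, because symmetric attributes have equal posteriors.

**Definition 3 (Kind, type).** *An attribute is* active *if it is observed or has an observed descendant.*

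- *The* kind *of an active attribute is the isomorphism class of the rooted tree formed by it and its active descendants, labeled by the names of their CPTs and likelihoods.*
- *The kind of an inactive attribute is the name of its CPT.*
- *The* type *of an attribute is the sequence of kinds on the path from the root to it.*

Attributes of the same type send and receive the same messages. Lifted belief propagation, with inactive subtrees sending no message upward, computes these messages once per type. No use of patterns does much better.

**Proposition 2.** *Consider any directed tree with $n\ge2$ attributes, domains of size $H\ge9$ and $R$ types. Lifted belief propagation solves it with $O(RH(H+\log n))$ sums and products. Every sum-product program that solves it performs*
$$\Omega\!\left(RH\left(1+\frac{H}{\log R}\right)\right)$$
*operations. The two bounds differ by a factor $O(\log n)$.*

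Structured and lifted inference are presented in [5] as complementary. For one query they are, as the homogeneous chain shows. For all the queries of a tree, lifting alone achieves nearly everything that sums and products can.

### 3.3. General networks

With larger cliques, the trivial bound $O(CN)$ is almost attained.

**Proposition 3.** *For all $b,t\ge1$, there is a BN with Boolean attributes, no evidence, $N=\Theta(b+2^t)$ queries and a plan of cost $C=O((b+t)2^b)$, such that every sum-product program solving it performs at least $2^t(2^b-1)$ additions.*

When $2^t\ge b$, this bound is $\Omega(CN/\log(CN))$. On these networks, one can hardly do better than to restart the inference for each query.

## 4. A Structured Distribution Algorithm

### 4.1. Reduction to one matrix product

Let $N_A$ be the number of queries on the inner variables of an instance of $A$ and of the instances below it. For such a query $q$, let $T_A^q$ be the table obtained in Eq. (1) after inserting the indicator of $q$. Thus
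$$T_A^q(z)=\sum_{x:\,x_B=z,\ x\text{ satisfies }q}\psi_A(x)\qquad\text{or}\qquad T_A^q(z)=\sum_{x:\,x_B=z}\psi_\kappa(x)\,T^q_{A_\kappa}(x_\kappa),\tag{3}$$
according to whether $q$ concerns an inner variable of $A$ or lies below call $\kappa$. These tables are computed at class level. In an instance $I$ of $A$, we have
$$P(q,\mathbf e)=\sum_z\mu_I(z)\,T_A^q(z).\tag{4}$$

Fix an integer threshold $S$. Call $A$ *light* if $N_A\le S$, and *heavy* otherwise. A light step has few queries, so we can afford its tables $T_A^q$. A heavy step has few instances, so we can afford their messages.

The two meet at the *frontier calls*, which go from a heavy step to a light one. For each frontier call, Eq. (4) is a matrix product, with one row per instance of the caller and one column per query of the callee. These products may be numerous and have very different shapes. Algorithm 1 places their outputs side by side in a single product.

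**Algorithm 1:** Structured distribution.

```
Input: a plan and an integer S with 1 ≤ S ≤ N
Output: P(q, e) for every query q
1 run the collect phase and compute all the tables ψ_A and ψ_κ
2 foreach light step A, in the order of the plan, do
3     compute its N_A tables T_A^q by Eq. (3)
4 foreach instance I of a heavy step, from the root down, do
5     answer the queries on the inner variables of I
6     send the messages of I by Eq. (2)
7 foreach frontier call κ do
8     U_κ ← matrix whose rows are the messages sent through κ
9     V_κ ← matrix whose columns are the tables T^q of step A_κ
10 pack the shapes of the products U_κ V_κ as disjoint rectangles
11 assemble the U_κ into U and the V_κ into V accordingly
12 read the remaining answers in UV
```

If the last step is light, Line 3 already gives all the answers.

**Proposition 4.** *For every plan, Algorithm 1 answers all the queries with $O(C(S+N/S))$ sums and products, plus one product of a $\lceil2N/S\rceil\times C$ matrix by a $C\times2S$ matrix. If subtraction is allowed, the total number of arithmetic operations can therefore be made:*

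1. *$O\big((C+\sqrt N)\,N^{(\omega-1)/2+\delta}\big)$ for any $\delta>0$, where $\omega$ is the exponent of matrix multiplication;*
2. *$(N+C^{12})(\log C)^{O(1)}$.*

As $\omega<2.372$ [19], the first bound is $O(CN^{0.686})$ when $C\ge\sqrt N$. The bound $\omega\le9/4$ announced in [20] would lower the exponent to $5/8+\delta$.

The second bound gives a gap that is exponential in the number of attributes per clique. Take the networks of Proposition 3 with $t=13b$. Their cliques contain $b+O(1)$ Boolean attributes. Sums and products need $\Omega(2^b)$ operations per query, whereas Algorithm 1 needs $b^{O(1)}$.

### 4.2. The square root barrier

Even if $\omega=2$, the term $C\sqrt N$ remains. We relate it to the *directed cycle hypothesis* [21]: for every $\delta>0$ there is an integer $\ell$ such that no randomized algorithm detects a cycle of length $\ell$ in directed graphs with $m$ arcs in time $O(m^{2-\delta})$.

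**Proposition 5.** *Fix $0<\gamma\le2$ and $\delta>0$. Consider the plans with $N\le C^\gamma$, Boolean attributes, no evidence, and CPT entries in $\{0,\frac12,1\}$. Under the directed cycle hypothesis, no algorithm determines which queries have positive probability in time $O(C^{1+\gamma/2-\delta})$. If $\gamma\le1$, this already holds for plans of SVE without nested classes.*

For $\gamma\ge2$, the output size $N=C^\gamma$ is itself at least $C\sqrt N$. So if $\omega=2$ and the hypothesis holds, the exponent achieved by Algorithm 1 is optimal for every $\gamma>0$. For $\gamma\ge12$, it is optimal without either assumption.

## 5. Conclusion

The gain that patterns bring to the collect phase does not carry over to the distribute phase in general. With sums and products, it disappears on chains and reduces to that of lifting on trees, up to a logarithmic factor. With subtraction, every plan yields a distribute phase whose cost is essentially that of one rectangular matrix product.

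Our upper bounds count exact arithmetic operations. We have not studied numerical stability, and the matrix algorithms behind the best exponents are not practical. Two questions remain open: the true exponent for $\gamma<12$ if $\omega>2$, and whether division without subtraction can beat Propositions 1 to 3.

## 6. Appendix: proofs

We call *gates* the inputs, constants and operations of a program, and we identify each gate with the polynomial it computes. We may delete the gates that are zero or that feed no output. Since nothing cancels, each remaining gate $g$ satisfies:

(★) *there are a monomial $m$ and an output $f$ such that $m$ times any monomial of $g$ is a monomial of $f$.*

The *lowest coefficient* of a nonzero polynomial in $\varepsilon$ is the coefficient of its lowest power of $\varepsilon$. The following lemma is a form of the envelope argument of [14].

**Lemma 1.** *Replace each input of a sum-product program by zero or by a polynomial in $\varepsilon$ whose lowest coefficient is a positive multiple of a monomial. Then the lowest coefficients of the nonzero outputs can be computed from those of the inputs with no more additions and no more multiplications.*

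**Proof:** By induction, all lowest coefficients are polynomials with nonnegative coefficients. The lowest coefficient of a product is the product of those of its operands. That of a sum is their sum, or one of them. ■

We will often define CPTs by giving some transitions weights that are multiples of $\varepsilon$. The missing mass goes to an absorbing value $\bot$, so the entries leading to $\bot$ have lowest coefficient 1. These tables are valid for small $\varepsilon>0$ and bounded positive values of the indeterminates. The outputs of a program that solves the network thus equal the probabilities as polynomials, and Lemma 1 applies.

**Lemma 2.** *Let $P_1,\dots,P_r$ be linearly independent polynomials with nonnegative coefficients. For $x=1,\dots,s$, let $P_w^{[x]}$ be their copies in a block of indeterminates private to $x$. Let $\beta_{xy}$ be further indeterminates. A sum-product program that computes*
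$$f_{w,y}=\sum_{x=1}^s\beta_{xy}P_w^{[x]},\qquad 1\le w\le r,\quad 1\le y\le s',$$
*performs at least $rs'(s-1)$ additions.*

**Proof:** By (★), either a gate involves no $\beta$, or each of its monomials contains exactly one factor $\beta_{xy}$, always with the same $y$. In the second case, call it a *$y$-gate*, and call the least such $x$ its *level*. For $x\ge2$, an *$(x,y)$-entry* is an addition of a $y$-gate of level $x$ and a $y$-gate of lower level. An addition is an entry for at most one pair $(x,y)$.

Fix $(x,y)$ with $x\ge2$. Let $E$ be the real vector space spanned by the coefficients of $\beta_{xy}$ in the level-$x$ operands of the $(x,y)$-entries. We prove by induction that, in every $y$-gate of level less than $x$, the coefficient of $\beta_{xy}$ lies in $E$.

- For an input, this coefficient is zero.
- In a sum, an operand of level less than $x$ is covered by induction, one of level $x$ by the definition of $E$, and one of higher level contributes zero.
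- In a product, one operand is a $y$-gate and the other involves no $\beta$. If the coefficient is nonzero, the first operand involves both $\beta_{xy}$ and some $\beta_{x'y}$ with $x'<x$. By (★), every indeterminate of the second operand then belongs to both blocks $x$ and $x'$. This operand is therefore a constant, and induction applies.

The outputs have level 1, so $E$ contains $P_1^{[x]},\dots,P_r^{[x]}$. Hence each of the $s'(s-1)$ pairs has at least $r$ entries. ■

**Proof of Proposition 1:** For the first statement, set all the matrices equal to one matrix $M=(a_{xy})$ of indeterminates. The output $f_{j,y}=(u^\top M^j)_y$ is the sum of the weights of the walks of length $j$ ending at $y$.

Let $e_1,\dots,e_H$ be the unit vectors. Give $u_x$ the vector degree $e_x$, and $a_{xy}$ the vector degree $e_y-e_x$. Then $f_{j,y}$ is homogeneous, of degree 1 in $u$, degree $j$ in $M$ and vector degree $e_y$. By (★), every gate is homogeneous for these three degrees.

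Fix $(j,y)$. From the gate $f_{j,y}$, move backward through additions and multiplications by constants, and stop at the products of two nonconstant gates. All the gates met have the degrees of $f_{j,y}$. So none is an input, and different pairs $(j,y)$ yield disjoint sets of gates. Moreover, $f_{j,y}$ is a positive combination of the products reached.

Consider the $H$ monomials $m_x=u_xa_{xx}^{j-1}a_{xy}$ of $f_{j,y}$. Suppose that a product $gg'$ reached above contains both $m_x$ and $m_{x'}$, with $x\ne x'$. We may assume that $x\ne y$ and that $g$ is the operand involving $u$. Write $m_x=pp'$ and $m_{x'}=\tilde p\tilde p'$, with $p,\tilde p$ monomials of $g$ and $p',\tilde p'$ monomials of $g'$.

The vector degree of $p$ is $e_x$ or $e_y$, and that of $\tilde p$ is $e_{x'}$ or $e_y$. They are equal, so both are $e_y$. Hence $p$ contains $a_{xy}$, and $p'=a_{xx}^k$ with $k\ge1$. But then $\tilde p\,a_{xx}^k$ is a monomial of $f_{j,y}$. It would describe a walk that starts at $x'$ and loops at $x$ without ever entering $x$, which is impossible.

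So at least $H$ distinct products are reached. As only additions make the backward search branch, at least $H-1$ additions are met. Summing over the $nH$ pairs proves the first statement.

For the second, set all likelihoods to 1. Use one value as $\bot$, and give the others the weights $\varepsilon u_x$ and $\varepsilon a_{xy}$. By Lemma 1, the argument above applies with $H-1$ values. ■

**Proof of Proposition 2:**

*1. The upper bound.* Each type needs at most one upward and one downward matrix-vector product. If an attribute has $k$ active children of one type, the $(k-1)$th and $k$th entrywise powers of their message cost $O(H\log n)$ operations. Prefix and suffix products over the types of the children then give all the products that omit one child. Each type other than that of the root has a unique parent type, so the total is $O(RH(H+\log n))$.

*2. Polynomials that separate kinds.* We use a labeled variant of the tree polynomials of [22, 23]. Assign distinct primes to the names of the CPTs and likelihoods. Let $\pi(c)$ be the product of the one or two primes attached to attribute $c$. For $c$ active, define
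$$Q_c=z+\pi(c)\,\lambda\prod_{c'\text{ active child of }c}Q_{c'}\ \in\mathbb R[z,\lambda].$$
As a polynomial in $\lambda$, $Q_c$ has a constant leading coefficient, its other coefficients are multiples of $z$, and its constant term is $z$. By Eisenstein's criterion, it is irreducible.

If $Q_c$ and $Q_d$ are proportional, they are equal, since their constant terms agree. Unique factorization of $(Q_c-z)/\lambda$ then matches the polynomials of the active children of $c$ and $d$, and gives $\pi(c)=\pi(d)$. By induction, $c$ and $d$ have the same kind.

Take one indeterminate $\eta_a$ per CPT name $a$. For an attribute $v$ other than the root, with CPT $a$, let
$$W_v=\eta_a\prod_{c\text{ active sibling of }v}Q_c .$$
This polynomial depends only on the type of $v$. We claim:

(†) *attributes of distinct kinds whose parents have the same type have linearly independent polynomials $W_v$.*

Indeed, divide these polynomials by the product of the $Q_c$ over all the active children of such a parent. We get $\eta_a/Q_v$ for active $v$, and $\eta_a$ for inactive $v$. The denominators are irreducible and pairwise non-proportional, so the coefficients of the active attributes vanish in any linear relation. The remaining $\eta_a$ are distinct, which proves (†).

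*3. Polynomials that separate types.* Take $p$ copies of the indeterminates $z,\lambda,\eta$, marked by superscripts. If $v_0,\dots,v_h=v$ is the path from the root to $v$, with $h\ge1$, let
$$P_v=\sum_{1\le i_1\le\dots\le i_h\le p}\ \prod_{j=1}^hW_{v_j}^{(i_j)}.$$
We claim that the polynomials of any $r$ distinct non-root types are linearly independent when $p\ge2\lfloor\log_2r\rfloor+1$. The argument adapts the isolation method of [24].

Consider a relation $\sum c_vP_v=0$ among some of these types, with all $c_v\ne0$. The degrees of a monomial in $\eta^{(1)},\dots,\eta^{(p)}$ determine $h$ and $(i_1,\dots,i_h)$. So the relation holds separately for each depth and each sequence.

Let $S_0$ be the set of the types of the relation having some depth $h$ that occurs in it. While $|S_{l-1}|\ge2$, let $j_l$ be the first position at which the types of $S_{l-1}$ differ. Group them by their kind at this position, and let $S_l$ be a smallest group. The process ends with one type after $k\le\log_2r$ rounds, and $j_1<\dots<j_k$.

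Choose the nondecreasing sequence that takes value $2l$ at position $j_l$, and the appropriate odd value in $\{1,3,\dots,2k+1\}$ elsewhere. In the odd copies, set $z=\eta_a=1$ and $\lambda=0$, so that every $W$ becomes 1. This leaves
$$\sum_{v\in S_0}c_v\prod_{l=1}^kW^{(2l)}_{v_{j_l}}=0 .$$
The factors use disjoint indeterminates. By (†), the sum restricted to $S_1$ vanishes, and its common first factor can be cancelled. Repeating this for $S_2,\dots,S_k$ gives $c_v=0$ for the last type, a contradiction.

*4. Realization by CPTs.* Let $2ps+s'+2\le H$. We use the following values:

- a *path* value $(x,i)$ and a *side* value $[x,i]$, for $x\le s$ and $i\le p$;
- *final* values $y=1,\dots,s'$;
- a value $0$ and the value $\bot$.

Any other value leads to $\bot$ and is never reached. Each pair $(x,i)$ has its own copy of $z,\lambda,\eta$. The root takes each path value with weight $\varepsilon^2$. A CPT with name $a$ and prime $\pi_a$ has the following weights:

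| Parent value | Child value | Weight |
|---|---|---|
| $(x,i)$ | $(x,i')$ with $i'\ge i$ | $\varepsilon^2\eta_a^{x,i}$ |
| $(x,i)$ | $y$ | $\varepsilon^2\beta_{xy}\eta_a^{x,i}$ |
| $(x,i)$ or $[x,i]$ | $[x,i]$ | $\varepsilon\pi_a\lambda^{x,i}$ |
| $(x,i)$ or $[x,i]$ | $0$ | $\varepsilon z^{x,i}$ |
| $y$ or $0$ | $0$ | $\varepsilon$ |

A likelihood equals 0 on $\bot$, its prime on the side values, and 1 elsewhere.

Let $v$ be a non-root attribute and $y$ a final value. In $P(v=y,\mathbf e)$, the inactive attributes outside the path to $v$ sum to 1. No remaining attribute can take value $\bot$. The proper ancestors of $v$ must take path values, with a common $x$ and nondecreasing indices.

The lowest power of $\varepsilon$ is obtained exactly when all the other remaining attributes take side values or $0$. An active subtree with root $c$ hanging from an ancestor with value $(x,i)$ then contributes $Q_c^{x,i}$, and the subtrees below $v$ contribute 1. The lowest coefficient of $P(v=y,\mathbf e)$ is therefore $\sum_x\beta_{xy}P_v^{[x]}$.

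*5. Counting.* First take $p=3$, $s=1$ and $s'=H-8$. By Part 3, the polynomials $P_v$ of the $R-1$ non-root types are distinct, and none is a monomial. So $(R-1)(H-8)$ outputs are distinct and are neither inputs nor constants. This gives $\Omega(RH)$ operations.

Next take $p=2\lfloor\log_2R\rfloor+1$, $s=\lfloor(H-2)/(4p)\rfloor$ and $s'=\lfloor(H-2)/2\rfloor$. If $s\ge2$, Lemmas 1 and 2 give $(R-1)s'(s-1)=\Omega(RH^2/\log R)$ additions, because the lowest coefficients of the inputs are formed without additions. If $s<2$, then $H=O(\log R)$ and the first bound suffices. ■

**Proof of Proposition 3:** Take $b$ attributes $Z=(Z_1,\dots,Z_b)$ without parents, and one attribute $F_w$ per binary word $w$ of length $1$ to $t$. The parents of $F_{wa}$ are $Z$ and, if $w$ is nonempty, $F_w$. Its CPT depends only on the letter $a$ and on the length of $wa$.

The plan has one step per length. For a length of at least 2, the boundary consists of $Z$ and one attribute $F$, the inner variables are the two children of $F$, and the step of the next length, if any, is called once for each child. The step of length 1 has inner variables $Z,F_0,F_1$. The cost is $O((b+t)2^b)$.

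Make $Z$ uniform. Set $P(F_a=1\mid z)=\varepsilon\beta_z\xi_{1,a,z}$. For $|wa|=i\ge2$, let $P(F_{wa}=1\mid F_w,z)$ be $\varepsilon\xi_{i,a,z}$ if $F_w=1$, and 0 otherwise. For $|w|=t$, the lowest coefficient of $P(F_w=1)$ is
$$2^{-b}\sum_z\beta_z\prod_{i=1}^t\xi_{i,w_i,z}.$$
Distinct words give distinct monomials. Lemmas 1 and 2 thus apply with $r=2^t$, $s=2^b$ and $s'=1$. ■

**Proof of Proposition 4:**

*1. Correctness of Eq. (4).* At the root, it follows from distributivity. If $q$ lies below call $\kappa$ of $I$, substituting Eq. (3) and using Eq. (2) turns Eq. (4) for $I$ into Eq. (4) for the called instance.

*2. Lines 1 to 6.* With prefix and suffix products, Line 1 costs $O(C)$. Each table $T_A^q$ costs $O(|\mathrm{dom}\,K(A)|)$, so the light steps cost $O(CS)$.

No instance of $A$ lies below another, so $A$ has at most $N/N_A$ instances. For a heavy step, this is less than $N/S$. In one instance, each message costs $O(|\mathrm{dom}\,K(A)|)$. So do all the inner marginals together: compute the marginal of one variable, sum this variable out, and continue on a table at most half as large. The heavy steps thus cost $O(CN/S)$.

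*3. Packing.* The caller of a heavy step is heavy. So each unanswered query lies below exactly one instance of one frontier call. The product $U_\kappa V_\kappa$ is a rectangle of height at most $N/S$ and width at most $S$, and the total area of these rectangles is at most $N$.

We use shelf packing [25]. Sort the rectangles by decreasing height. Place them from left to right on a shelf until its width reaches $S$, then open a new shelf. Each shelf has width less than $2S$. The height of each shelf after the first is at most the area placed on the previous one divided by $S$. The total height is thus at most $N/S+N/S$.

In $U_\kappa$ and $V_\kappa$, keep only the coordinates $z$ of the form $x_\kappa$, since the messages vanish elsewhere. There are at most $|\mathrm{dom}\,K(A)|$ of them, where $A$ is the caller. We can therefore give the frontier calls disjoint sets of indices in $\{1,\dots,C\}$.

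Put $U_\kappa$ in $U$ at the rows of its rectangle and at these indices. Put $V_\kappa$ in $V$ at these indices and at the columns of its rectangle. Fill the rest with zeros. Then $UV$ is the sum of the $U_\kappa V_\kappa$, each placed in its own rectangle.

*4. The two bounds.* With $S=\lceil\sqrt N\rceil$, the product splits into $O(1+C/\sqrt N)$ square products of order $S$, which gives the first bound.

For the second, we use Coppersmith's theorem [26], in the form given in [27]: a $k\times k^{0.172}$ matrix and a $k^{0.172}\times k$ matrix can be multiplied with $k^2(\log k)^{O(1)}$ operations. If $N\ge C^{12}$, take $S=C^6$. Then $C(S+N/S)=O(N)$, and $UV$ splits into $O(N/S^2)$ such products with $k=S$. Otherwise, take $S=\lceil\sqrt N\rceil$ and pad to $k=O(C^6)$. ■

**Proof of Proposition 5:** Assume that such an algorithm exists. We may suppose $\delta\le\gamma/2$. Fix $\ell$, and consider a directed graph with $m$ arcs and no isolated vertex.

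*1. A layered graph.* As in color coding [28], color the vertices at random with $0,\dots,\ell-1$, and keep the arcs from color $i$ to color $i+1$ modulo $\ell$. Split each vertex of color 0 into a *source*, in layer 0, and a *target*, in layer $\ell$. A path from a source to its own target is a cycle of length $\ell$. Conversely, a given cycle yields such a path with probability at least $\ell^{-\ell}$.

*2. A walk on a register.* Give the vertices disjoint subcubes of $\{0,1\}^b$, each of size the least power of 2 exceeding the degree of the vertex. Placing them as consecutive intervals by decreasing size, we can take $2^b=\Theta(m)$. Each arc owns one state in the subcube of its tail and one in that of its head.

An *update* replaces one given bit of a $b$-bit register by a bit whose distribution depends on the whole register. Every permutation of $\{0,1\}^b$ is a composition of $2b-1$ deterministic updates, which can be found in time $O(b2^b)$. This is the routing of the Beneš network [29]. We use two operations.

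- *Mix* considers each bit in turn, and replaces it by a fair coin if it is free in the subcube containing the current state. Afterward, the possible states are exactly those of this subcube.
- *Move$_j$* is the permutation that exchanges the two states of each arc from layer $j-1$ to layer $j$.

Number the sources by $b$-bit words. First apply a permutation that sends the number of each source into its subcube. Then apply Mix, Move$_1$, Mix, …, Move$_\ell$, Mix. Finally apply a permutation that sends one state of each target to the number of its source.

The register reaches layer $\ell$ only by following an arc at every Move. So, when started at the number of a source, it can end at the same number if and only if this source has a path to its own target. The walk has $O(\ell b)$ updates. Each is a Boolean attribute with $b$ parents, and is a step of cost $O(2^b)$ that calls the next one.

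*3. Many sources and many targets.* Let $\nu=\lfloor\gamma b/2\rfloor$, and fix a value $g$ of the last $b-\nu$ bits.

Above the walk, put $\nu$ *selection* steps. Each has the bits already selected as its boundary, creates two constant attributes equal to 0 and 1, and calls the next step once with each. A further step appends constant attributes spelling $g$ and calls the walk. The ground BN thus contains one copy of the walk for each of the $2^\nu$ numbers ending in $g$.

Below the walk, create a flag that is true when the final register ends in $g$. Then put $\nu$ *detection* steps. The $i$th has a flag and bits $i,\dots,\nu$ as its boundary. It creates the conjunctions of this flag with "bit $i$ is 0" and with "bit $i$ is 1", and calls the next step, if any, once with each. In every copy of the walk, the last flags indicate the $2^\nu$ possible final numbers ending in $g$.

This plan has cost $C=\Theta(b2^b)$, the constants depending on $\ell$. It has $N=O(2^\nu(2^\nu+b))=O(2^{\gamma b})$ queries, so $N\le C^\gamma$ for large $m$. Its positive queries reveal, for every source whose number ends in $g$, whether it has a path to its own target.

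Running the algorithm for the $2^{b-\nu}$ values of $g$ takes time
$$m^{1-\gamma/2}\cdot m^{1+\gamma/2-\delta}(\log m)^{O(1)}=O(m^{2-\delta/2}).$$
A number of colorings depending only on $\ell$ suffices, and the exponent does not depend on $\ell$. This contradicts the hypothesis.

*4. Removing the nesting.* Let $\gamma\le1$. Make the constants spelling $g$, the walk and the unfolded detection steps into one class. Its class-level elimination costs $O(b2^b)$. Replace the selection steps by $2^\nu$ instances of this class, each with its own $\nu$ constant parents. The instance-level elimination costs $O(\nu4^\nu)=O(b2^b)$, so the estimates above are unchanged. ■

## References

[1] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[2] D. Koller, A. Pfeffer, Object-oriented Bayesian networks, in: Proc. of UAI'97, 1997.

[3] A. Pfeffer, Probabilistic reasoning for complex systems, Ph.D. thesis, Stanford University (2000).

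[4] P.-H. Wuillemin, L. Torti, Structured probabilistic inference, International Journal of Approximate Reasoning 53 (2012).

[5] L. Torti, C. Gonzales, P.-H. Wuillemin, Speeding-up structured probabilistic inference using pattern mining, International Journal of Approximate Reasoning 54 (2013).

[6] G. Shafer, P. Shenoy, Probability propagation, Annals of Mathematics and Artificial Intelligence 2 (1990).

[7] A. Darwiche, A differential approach to inference in Bayesian networks, Journal of the ACM 50 (2003).

[8] W. Baur, V. Strassen, The complexity of partial derivatives, Theoretical Computer Science 22 (1983).

[9] Y. Lifshits, S. Mozes, O. Weimann, M. Ziv-Ukelson, Speeding up HMM decoding and training by exploiting sequence repetitions, Algorithmica 54 (2009).

[10] P. Singla, P. Domingos, Lifted first-order belief propagation, in: Proc. of AAAI'08, 2008.

[11] K. Kersting, B. Ahmadi, S. Natarajan, Counting belief propagation, in: Proc. of UAI'09, 2009.

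[12] P. Sen, A. Deshpande, L. Getoor, Exploiting shared correlations in probabilistic databases, in: Proc. of VLDB'08, 2008.

[13] C. P. Schnorr, A lower bound on the number of additions in monotone computations, Theoretical Computer Science 2 (1976).

[14] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, Journal of the ACM 29 (1982).

[15] M. Paterson, L. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, SIAM J. on Computing 2 (1973).

[16] R. Brent, H. T. Kung, Fast algorithms for manipulating formal power series, Journal of the ACM 25 (1978).

[17] M. Nüsken, M. Ziegler, Fast multipoint evaluation of bivariate polynomials, in: Proc. of ESA'04, 2004.

[18] W. Keller-Gehrig, Fast algorithms for the characteristic polynomial, Theoretical Computer Science 36 (1985).

[19] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, More asymmetry yields faster matrix multiplication, in: Proc. of SODA'25, 2025.

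[20] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, `github.com/openai/math` (2026).

[21] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein, Algorithms and hardness for diameter in dynamic graphs, in: Proc. of ICALP'19, 2019.

[22] S. Chaudhary, G. Gordon, Tutte polynomials for trees, Journal of Graph Theory 15 (1991).

[23] P. Liu, A tree distinguishing polynomial, Discrete Applied Mathematics 288 (2021).

[24] V. Arvind, P. Joglekar, P. Mukhopadhyay, S. Raja, Randomized polynomial time identity testing for noncommutative circuits, in: Proc. of STOC'17, 2017.

[25] E. Coffman, M. Garey, D. Johnson, R. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. on Computing 9 (1980).

[26] D. Coppersmith, Rapid multiplication of rectangular matrices, SIAM J. on Computing 11 (1982).

[27] R. Williams, Faster all-pairs shortest paths via circuit complexity, SIAM J. on Computing 47 (2018).

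[28] N. Alon, R. Yuster, U. Zwick, Color-coding, Journal of the ACM 42 (1995).

[29] V. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.
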